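# How Long Generalized PageRank Follows Its Mean Field: Sharp Worst-Case Bounds Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized PageRank (GPR) averages the landing probabilities (LP) of a random walk, and its weights are often designed by replacing a random graph with its mean field. We determine the worst-case cost of this replacement. Consider all edge-independent random graphs on $n$ vertices with expected degrees at least $d$, where $d$ exceeds an absolute constant and $n\ge 4d$. For GPRs that use at most $K$ steps, the largest expected error in the mass of a fixed vertex set is, up to absolute constants,
$$\min\Big\{1,\ \frac1{\sqrt d}+\frac{\sqrt K}{d}+\frac{\min\{K,\ \log n/\log d\}}{d}\Big\}.$$
The seed may be a single vertex, and nothing is assumed about the spectral gap or the maximum degree. For $d=\omega(\log n/\log\log n)$, this error vanishes exactly when $K=o(d^2)$. Earlier spectral bounds reach $o(\sqrt{d/\log n})$ steps in the absence of a gap. For personalized and heat-kernel PageRank, the last term disappears and the sharp rate does not depend on $n$. We also show that a uniform-in-time convergence statement of Li, Chien and Milenkovic fails at $d^2$ steps, and that it holds in expectation for $o(d^2)$ steps.

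## 1 Introduction

PageRank [2] and its variants are standard tools for finding the community of a seed vertex. They score vertices by $\sum_k\gamma_kx^{(k)}$, where $x^{(k)}$ is the distribution of a random walk (RW) after $k$ steps. Geometric weights give personalized PageRank (PPR), and Poisson weights give heat-kernel PageRank (HPR) [3]. A common way to choose weights is to posit a random graph model and compute how much mass the walk on the *expected* graph places on each community. It is therefore important to know for how many steps this computation can be trusted.

Kloumann, Ugander and Kleinberg [4] justified it for a fixed number of steps in dense stochastic block models (SBM). Avrachenkov et al. [5, 6] proved mean-field approximations for PPR on sparser graphs. Chen, Zhang and Rohe [7] gave entrywise bounds for PPR with fixed damping on degree-corrected SBMs. Mixing times are also well understood for several specific sparse models [10, 11].

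The work closest to ours is that of Li, Chien and Milenkovic [1], who treated general weights and general edge-independent graphs with minimum expected degree $d=\omega(\log n)$. They argued that long walks remain informative and proposed Inverse PageRank (IPR), whose weights grow with $k$. Their estimates rest on the concentration of the normalized adjacency matrix [8, 9], and they control long walks through a spectral gap. Without a gap, their bound grows like $k\sqrt{\log n/d}$ even when all expected degrees are equal. The same time scale $\sqrt{d/\log n}$ limits the PPR bound in [6, Theorem 1]. Small gaps are of real interest: the three citation networks studied in [1] all have second eigenvalue above $0.98$.

We find how far this analysis can be taken without a gap. First, we give matching upper and lower bounds on the worst-case error in the mass of a fixed set. The answer has three terms, and each is forced by a different construction. Second, we show that the shape of the weights matters. PPR and HPR follow their mean field whenever $d\to\infty$ and the mean walk length is $o(d^2)$, however large $n$ is. In contrast, the IPR weights can incur a constant error after $d$ steps if $3d\log d\le\log n$. Third, for well-spread seeds we obtain $\ell_1$ bounds that do not involve the maximum degree, and we find the range of walk lengths in which part 1) of [1, Theorem 3.3] is valid.

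Our proofs change one edge at a time and use no matrix concentration. This general strategy is familiar from the Lindeberg method [12] and from variance estimates in stochastic homogenization [13]. We also control time differences by entropy, an idea used in [14]. The main new step is a bound on the total effect of repeated crossings of the same edge. It is obtained from two martingales along the walk.

## 2 Preliminaries

**Random graphs.** Let $|V|=n$. In an edge-independent model, the entries $A_{uv}=A_{vu}$ are independent Bernoulli variables with means $p_{uv}$. As in [1], loops are allowed, and a loop adds one to the degree. We write $\mathcal M(n,d)$ for the set of models in which every expected degree $\bar d_u=\sum_vp_{uv}$ is at least $d$.

Throughout, $d\le n$ is an integer larger than a suitable absolute constant, logarithms are natural, and $L=\log n/\log d$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

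**Generalized PageRank.** Fix a deterministic seed distribution $x^{(0)}$. The LP $x^{(k)}$ is the law of the simple RW after $k$ steps, where a walk at an isolated vertex stays there. The mean-field LP $\bar x^{(k)}$ uses the transition probabilities $p_{uv}/\bar d_u$. Weights $\gamma_k$ are nonnegative and normalized to sum to one. We set
$$pr=\sum_k\gamma_kx^{(k)},\qquad \overline{pr}=\sum_k\gamma_k\bar x^{(k)}.$$
PPR has $\gamma_k=(1-\alpha)\alpha^k$, and HPR has $\gamma_k=e^{-h}h^k/k!$. Their mean walk lengths are $t=\alpha/(1-\alpha)$ and $t=h$. The $K$-step IPR weights are $\gamma_k\propto\theta^{-k}$ for $0\le k\le K$, with $\theta\in(0,1)$.

**Worst-case error.** Write $x(S)=\sum_{v\in S}x_v$ and define
$$\operatorname{err}(\gamma)=\sup_{p\in\mathcal M(n,d)}\ \sup_{x^{(0)}}\ \max_{S\subseteq V}\ \mathbb E\,\big|pr(S)-\overline{pr}(S)\big|.$$
The set $S$ is chosen before the graph is drawn. When $S$ is a block of an SBM, $x^{(k)}(S)/|S|$ is the centroid used in [4]. Testing against fixed sets is essential for single seeds, since the $\ell_1$ error can be of constant order after one step [1, Lemma 3.1].

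## 3 Mean-field Analysis of LPs and GPRs Without a Spectral Gap

All proofs are given in the Supplement. Our basic estimate involves the following measure of how rough the weights are:
$$\operatorname{osc}(\gamma)=\sum_{k\ge0}k\,|\gamma_{k+2}-\gamma_k|.$$

**Lemma 3.1.** If $K\ge1$ and $\gamma$ is supported on $\{0,\dots,K\}$, then
$$\operatorname{err}(\gamma)\lesssim\frac1{\sqrt d}+\frac{\sqrt K}{d}+\frac{\min\{K,L,\operatorname{osc}(\gamma)\}}{d}.$$

For general weights, none of the three terms can be improved. Put
$$\varepsilon(n,d,K)=\min\Big\{1,\ \frac1{\sqrt d}+\frac{\sqrt K}{d}+\frac{\min\{K,L\}}{d}\Big\}.$$

**Theorem 3.2.** Let $n\ge4d$ and $K\ge1$. Then
$$\sup\big\{\operatorname{err}(\gamma):\ \gamma\text{ supported on }\{0,\dots,K\}\big\}\asymp\varepsilon(n,d,K).$$
The lower bound is attained by a single LP $x^{(k)}$ with $k\le K$.

The next result compares the standard choices of weights.

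**Theorem 3.3.** Let $n\ge4d$.

1) For PPR or HPR with mean walk length $t\ge1$,
$$\operatorname{err}(\gamma)\asymp\min\Big\{1,\ \frac1{\sqrt d}+\frac{\sqrt t}{d}\Big\}.$$

2) For the $K$-step IPR weights with $2\le K\le\min\{d,L/3\}$,
$$\operatorname{err}(\gamma)\ge\frac{(1-\theta)K}{8d}.$$

When the seed is well spread, the whole vector is close to its mean field.

**Theorem 3.4.** Let $K,M\ge1$. In parts 1) and 2), let $p\in\mathcal M(n,d)$ and let $\gamma$ be supported on $\{0,\dots,K\}$.

1) If $\|x^{(0)}\|_\infty\le M/n$, then $\mathbb E\|pr-\overline{pr}\|_1\lesssim\sqrt M\,\varepsilon(n,d,K)$.

2) If $\|x^{(0)}\|_2^2\le M/n$, then $\mathbb E\|pr-\overline{pr}\|_1\lesssim M^{1/3}\varepsilon(n,d,K)^{2/3}$.

3) Suppose that $2d$ divides $n$. There are a model with all expected degrees equal to $d+1/d$ and a seed uniform on $n/2$ vertices such that, with probability $1-e^{-\Omega(n/d)}$,
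$$\|x^{(k)}-\bar x^{(k)}\|_1\ge\tfrac13\big(1-e^{-2k/d^2}\big)\quad\text{for all }k.$$

**Remarks on Theorems 3.2 and 3.3.** Let $d\to\infty$. If $d=\omega(\log n/\log\log n)$, then $L=o(d)$, and the worst-case error vanishes exactly when $K=o(d^2)$. If $d=O(\log n/\log\log n)$, it vanishes exactly when $K=o(d)$. PPR and HPR have no such transition. For them the condition is $1-\alpha=\omega(d^{-2})$, respectively $h=o(d^2)$, at every density.

**Remarks on Theorem 3.4.** Part 1) of [1, Theorem 3.3] asserts $\ell_1$ convergence along *every* sequence of walk lengths, assuming only $\|x^{(0)}\|_2=O(n^{-1/2})$ and $\bar d_{\max}\log n=o(\bar d_{\min}^2)$. Our part 3), with $\log n\ll d\le\sqrt n$ and $k=d^2$, is a counterexample. The argument in [1] needs a spectral gap, which is assumed in the corresponding GPR statement there. Under the hypotheses as stated, our part 2) gives convergence in expectation for all $k=o(\bar d_{\min}^2)$. In fact, the degree hypothesis can be weakened to $\bar d_{\min}=\omega(\log n/\log\log n)$.

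## 4 Three Obstructions to Mean-field Convergence

In this section, a *clique* is a set in which every pair, including every loop, has probability one. Pairs that are not mentioned have probability zero. We assume $n\ge4d$. Each construction leaves at least $d$ vertices unused, and these form a separate clique.

**Noise at the seed.** Take two cliques $Q_1,Q_2$ of size $d$, and join a seed $s$ to each of their vertices with probability $1/2$. The first step creates an imbalance of order $d^{-1/2}$, which persists for order $d$ steps.

**Lemma 4.1.** If $\gamma_0\le1/2$ and $\sum_kk\gamma_k\le d/24$, then $\operatorname{err}(\gamma)\gtrsim d^{-1/2}$.

**A random bottleneck.** Take two cliques $Q_1,Q_2$ of size $d$, and give probability $q$ to each pair of a perfect matching between them. Start uniformly on $Q_1$. This is a random version of the classical barbell graph. Crossing takes about $t$ steps when the cut has about $d^2/t$ edges, and the size of such a cut has relative fluctuations of order $\sqrt t/d$.

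**Lemma 4.2.** If $t\ge d/24$ and $\sum_{t/2\le k\le2t}\gamma_k\ge1/3$, then $\operatorname{err}(\gamma)\gtrsim\min\{1,\sqrt t/d\}$.

**Backtracking.** Take layers $V_0=\{s\},V_1,\dots,V_\ell$ with $|V_i|=d^{2i}$. Give each pair in $V_i\times V_{i+1}$ probability $d/|V_{i+1}|$, make $V_\ell$ a clique, and start at $s$. In the intermediate layers, the mean-field walk steps backward with probability about $d^{-2}$. The actual walk can always return along the edge that it has just used, which happens with probability about $d^{-1}$. The resulting bias accumulates from layer to layer, and there is room for order $L$ layers.

**Lemma 4.3.** If $2\le\ell\le\min\{d,L/3\}$ and $\gamma$ is supported on $\{0,\dots,\ell\}$, then $\operatorname{err}(\gamma)\ge\gamma_\ell\,\ell/(8d)$.

## 5 Discussion and Future Directions

Several questions remain.

(1) Our rates are worst-case over $\mathcal M(n,d)$, and the bottleneck construction uses dense clusters. An upper bound on $\max p_{uv}$ may permit longer walks.

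(2) We have not determined whether the term $\min\{K,L\}/d$ is needed for the well-spread seeds of Theorem 3.4.

(3) Our upper bounds hold in expectation. Tail bounds would allow many communities to be treated at once.

---

# Supplement

## A Proofs of the Upper Bounds

We use three standard facts; see [15] for the last two.

- For a martingale $M_0,\dots,M_r$ in a Euclidean space, $\sum_i\mathbf E\|M_{i+1}-M_i\|^2\le\mathbf E\|M_r\|^2$.
- (Chernoff) A sum $Y$ of independent $[0,1]$ variables with mean $\nu$ satisfies $\mathbb P(Y\le a)\le e^{-(\nu-a)^2/(2\nu)}$ for $a\le\nu$.
- (Efron–Stein) Let $\Psi$ be a vector-valued function of the graph, and let $\Psi_e(y)$ be its value when the entry at the unordered pair $e$ is set to $y$. Then
$$\mathbb E\|\Psi-\mathbb E\Psi\|_2^2\le\sum_ep_e(1-p_e)\,\mathbb E\|\Psi_e(1)-\Psi_e(0)\|_2^2\le\mathbb E\sum_eA_e\|\Psi_e(1)-\Psi_e(0)\|_2^2.\tag{1}$$

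Lemma 3.1 is trivial for $K>d^2/100$, so in Sections A.1–A.4 we assume $1\le K\le d^2/100$. Then
$$R:=4/d+4K/d^2\le1/20.$$

### A.1 A killed walk

An *environment* is a symmetric matrix $w\in[0,1]^{V\times V}$. Put
$$m_u=\sum_vw_{uv},\qquad\mu_u=\max\{m_u,d/2\},\qquad P(u,v)=w_{uv}/\mu_u.$$
Let $(X_j)$ start from $x^{(0)}$ and move according to $P$. With the remaining probability, it jumps to an absorbing state $\partial$ at which all functions vanish. We write $\mathbf P,\mathbf E$ for the randomness of this walk.

Define
$$x_j(u)=\mathbf P(X_j=u),\qquad z_j(u)=x_j(u)/\mu_u,\qquad g_r(u,v)=P^r(u,v)/\mu_v.$$
The kernel $g_r$ is symmetric. Also $g_{r+1}=Pg_r$ and $z_{j+1}=Pz_j$, so the maxima of $g_r$ and $z_j$ do not increase with time. Since $g_1(u,v)=w_{uv}/(\mu_u\mu_v)$ and $z_j=g_jx^{(0)}$, we get
$$g_0\le\frac2d,\qquad g_r\le\frac4{d^2}\ \ (r\ge1),\qquad\sum_{j<K}z_j(u)\le R.\tag{2}$$
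For a function $\varphi$ on $V\times V$, write
$$\langle\varphi\rangle_i=\sum_{u,v}w_{uv}z_i(u)\varphi(u,v)=\mathbf E\big[\varphi(X_i,X_{i+1});\,X_{i+1}\ne\partial\big].$$

Call $u$ *low* if $m_u<d/2+1$. Let $\pi(w)$ be the probability that the walk visits a low vertex by time $K$. When $d$ is small compared with $\log n$, low vertices may exist, but the walk is unlikely to find them.

**Lemma A.1.** Let $p\in\mathcal M(n,d)$. If the entries $w_e$ are independent with means $p_e$, then $\mathbb E\pi(w)\le e^{-d/20}$.

*Proof.* Fix a path $u_0,\dots,u_j=u$ with $j\le K$ whose last vertex does not occur earlier. Let $W(w)$ be its probability. Let $E$ consist of all pairs containing $u$, except the last edge of the path if $j\ge1$. Resample the entries in $E$ independently to obtain $w'$.

The path uses no pair of $E$, and each $\mu_{u_i}$ with $i<j$ changes by at most one. Hence $W(w)\le(1+2/d)^KW(w')$.

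If $u$ is low in $w$, then $\sum_{e\in E}w_e<d/2+1$. This event is independent of $w'$. The sum has mean at least $d-1$, so by Chernoff's bound the event has probability at most $e^{-d/10}$. Thus
$$\mathbb E\big[W(w)\mathbf 1\{u\text{ low}\}\big]\le e^{d/50-d/10}\,\mathbb EW(w).$$
The probabilities of all paths of length at most $K$ sum to at most $K+1$. Finally, $(K+1)e^{-2d/25}\le e^{-d/20}$ for large $d$. ∎

For $w=p$ there is no killing, so $x_k=\bar x^{(k)}$. For $w=A$, the true transition matrix dominates $P$, and killing occurs only at low vertices. Therefore
$$\mathbb E\|x^{(k)}-x_k\|_1\le e^{-d/20}\qquad(w=A,\ k\le K).\tag{3}$$

### A.2 Regularity in time

Let $\delta_r=\max_{f\in[0,1]^V}\|(P^r-P^{r+2})f\|_\infty$. These numbers are at most one and do not increase with $r$.

**Lemma A.2.** In every environment, $\sum_{r=0}^K\delta_r\lesssim\sqrt d+\sqrt K+\min\{K,L\}$.

*Proof.* We first show that, for $1\le r\le K$,
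$$\delta_{2r}\le\min\{1,\,3n^{16/r}r^{-1/2}\}+\delta_r/4.\tag{4}$$
This is trivial for $r<8$, so let $r\ge8$. Fix $f\in[0,1]^V$ and a vertex $s$, and in this proof start the walk at $s$.

On the event $X_{i+1}\ne\partial$, set $\rho_i=z_i(X_i)/z_{i+1}(X_{i+1})$. Let $J$ be the last time up to $r$ at which the walk is alive. We have $z_0(s)\le1$ and
$$\mathbf E[1/z_J(X_J)]\le(r+1)\sum_v\mu_v\le n^4.$$
Telescoping and Jensen's inequality give $\mathbf E\sum_{i<J}\log\rho_i\le4\log n$. Moreover,
$$\mathbf E[\rho_i^{-1};X_{i+1}\ne\partial]\le\sum_{u,v}w_{uv}z_{i+1}(v)\le\mathbf P(X_{i+1}\ne\partial).$$
Hence
$$\mathbf E\sum_{i<J}\big(\log\rho_i+\rho_i^{-1}-1\big)\le4\log n,$$
and every summand is nonnegative.

Put $\kappa=1+32(\log n)/r$. Call a step $i<r$ *regular* if $X_{i+1}\ne\partial$ and $\rho_i\le e^\kappa$. The walk is killed at most once. So the expected number of irregular steps with $X_i\ne\partial$ is at most
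$$1+\frac{4\log n}{\kappa-1}=1+\frac r8\le\frac r4.$$

Now let $\varphi_i=P^{2r+2-i}f$, so that $\varphi_i(X_i)$ is a $[0,1]$-valued martingale. For each $i<r$, the variable $Y_i=(\varphi_{i+2}-\varphi_i)(X_i)$ has mean $(P^{2r}-P^{2r+2})f(s)$. It satisfies $|Y_i|\le\delta_r$ and
$$|Y_i|\le|\varphi_{i+1}(X_{i+1})-\varphi_i(X_i)|+|\varphi_{i+2}(X_i)-\varphi_{i+1}(X_{i+1})|.$$
The second moments of the first term sum to at most one. The second moment of the second term, restricted to the event that step $i$ is regular, is at most
$$e^\kappa\sum_{u,v}w_{uv}z_{i+1}(v)\big(\varphi_{i+2}(u)-\varphi_{i+1}(v)\big)^2\le e^\kappa\,\mathbf E\big(\varphi_{i+2}(X_{i+2})-\varphi_{i+1}(X_{i+1})\big)^2.$$
These bounds sum to at most $e^\kappa$. By Cauchy–Schwarz,
$$r\,|(P^{2r}-P^{2r+2})f(s)|\le\sum_{i<r}\mathbf E|Y_i|\le(1+e^{\kappa/2})\sqrt r+r\delta_r/4.$$
Since $1+e^{\kappa/2}\le3n^{16/r}$, this proves (4).

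By monotonicity, $\sum_{r\le K}\delta_r\le2+2\sum_{r=1}^K\delta_{2r}$. Substituting (4) and rearranging gives
$$\sum_{r\le K}\delta_r\le4+4\sum_{r=1}^K\min\{1,3n^{16/r}r^{-1/2}\}.$$
The terms with $r\le128L$ contribute $O(L)$. Those with $128L<r\le\log n$ contribute $O(d^{1/8}\sqrt{L\log d})=O(L+\sqrt d)$. Those with $r>\log n$ contribute $O(\sqrt K)$. The trivial bound $\sum_{r\le K}\delta_r\le K+1$ completes the proof. ∎

### A.3 Changing one edge

A pair $e=\{u,v\}$ has the *arcs* $(u,v)$ and $(v,u)$, or a single arc if $u=v$. Call $e$ *safe* in $w$ if neither endpoint is low.

Replace $w_e$ by $w_e+y\in[0,1]$, and mark the resulting quantities with primes. For each endpoint, write $\mu_u'-\mu_u=c_uy$ with $c_u\in[0,1]$. If $e$ is safe, then $c_u=1$. For each arc $(u,v)$ of $e$,
$$P'(u,\cdot)-P(u,\cdot)=\frac y{\mu_u'}\big(\mathbf 1_v-c_uP(u,\cdot)\big),$$
and no other row changes. Telescoping over time gives
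$$x_k'-x_k=y\sum_{\text{arcs }(u,v)}\ \sum_{j<k}z_j'(u)\big(P^{k-j-1}(v,\cdot)-c_uP^{k-j}(u,\cdot)\big).\tag{5}$$

Let $Z_e$ be the row vector with entries $z_j(u)$, indexed by the triples $(u,v,j)$ in which $(u,v)$ is an arc of $e$ and $0\le j<K$. Evaluate (5) at an endpoint $a$ and divide by $\mu_a$. Since $x_k'(a)/\mu_a=z_k'(a)(1+c_ay/\mu_a)$, we obtain
$$Z_e'=Z_e+yZ_e'B_e.$$
Here $B_e$ has diagonal entries $-c_u/\mu_u$, its entries with $i<j$ are
$$B_e\big((u,v,i),(a,b,j)\big)=g_{j-i-1}(v,a)-c_ug_{j-i}(u,a),$$
and all its other entries vanish.

By (2), the entries at lag $j-i$ have absolute value at most $\beta(j-i)$, where $\beta(0)=\beta(1)=2/d$ and $\beta(\tau)=4/d^2$ for $2\le\tau<K$. Set $\beta=0$ elsewhere. Since $\sum_\tau\beta(\tau)\le R$, the entrywise absolute value $|B_e|$ has row sums at most $2R\le1/10$. Consequently,
$$Z_e'=\sum_{r\ge0}y^rZ_eB_e^r,\qquad\|Z_e'\|_1\le2\|Z_e\|_1.\tag{6}$$
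If $e$ is safe, then $B_e$ does not depend on $y$.

For unsafe pairs, a cruder estimate suffices. Apply (5) between any two values of the entry at $e$, and then use (6). This shows that, for $k\le K$,
$$x_k\text{ is }4\|Z_e\|_1\text{-Lipschitz in }\ell_1\text{ as a function of the entry at }e,\tag{7}$$
where $Z_e$ is computed in the original environment $w$. Also, $w_e\|Z_e\|_1$ is the expected number of crossings of $e$ in the first $K$ steps. Hence
$$\sum_{e\text{ unsafe}}w_e\|Z_e\|_1\le K\pi(w).\tag{8}$$

The next lemma controls the terms with $r\ge1$ in (6). A family of functions $q_j(u,v)$ is regarded as a column vector indexed like $Z_e$.

**Lemma A.3.** Let $q_j:V\times V\to[0,\infty)$ for $j\ge0$, with $q_j=0$ for $j\ge K$. Let $\xi_j\ge0$ and $T=\sum_j\xi_j$. Suppose that

(a) $\sum_i\langle q_{i+\sigma}^2\rangle_i\le1$ for every integer $\sigma\ge0$;

(b) $q_j(v,u)\le2q_{j+1}(u,v)+\xi_j$ for all $u,v,j$.

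Then, for every $r\ge1$,
$$\sum_{e\text{ safe}}w_eZ_e|B_e|^rq\lesssim10^{-r}\,\frac{\sqrt K+T}{d}.$$

*Proof.* Put $q_j^*(u,v)=\max\{q_j(u,v),q_j(v,u)\}$ and $\tilde q_j=q_j+2q_{j+1}$. The hypotheses give
$$q_j^*\le\tilde q_j+\xi_j,\qquad\sum_i\langle\tilde q_{i+\sigma}^2\rangle_i\le9\quad(\sigma\ge0).\tag{9}$$
The entry of $|B_e|^{r-1}q$ at $(u,v,j)$ is at most $\sum_\sigma\omega_\sigma q^*_{j+\sigma}(u,v)$, where $\omega$ is the $(r-1)$-fold convolution of $2\beta$. This sequence does not depend on $e$ and has total mass at most $10^{1-r}$. It therefore suffices to prove, for each $\sigma\ge0$, that
$$\sum_{0\le i\le j<K}\langle b_{j-i}\,q^*_{j+\sigma}\rangle_i\lesssim\frac{\sqrt K+T}d.\tag{10}$$
Here $b_\tau=2/d$ for $\tau\le2$, and
$$b_\tau(u,v)=\max_a|g_{\tau-1}(v,a)-g_\tau(u,a)|\qquad(\tau\ge3).$$

By (9) and Cauchy–Schwarz, each of the lags $0,1,2$ contributes at most $(2/d)(3\sqrt K+T)$.

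For longer lags, consider $\Phi_u^k=g_k(u,\cdot)$ as an element of $L^2(\mu)$. The inner product of $\Phi_u^k$ and $\Phi_v^l$ is $g_{k+l}(u,v)$. In particular, $\|\Phi_a^1\|^2\le4/d^2$ by (2), and so
$$b_\tau(u,v)\le\frac2d\,\big\|\Phi_v^{\tau-2}-\Phi_u^{\tau-1}\big\|.$$
For fixed $j\ge3$, the process $\Phi_{X_i}^{j-1-i}$, $0\le i\le j-2$, is a martingale. Its last term has squared norm at most $4/d^2$. Hence
$$\sum_{i\le j-3}\langle b_{j-i}^2\rangle_i\le\frac{16}{d^4}.\tag{11}$$

Apply Cauchy–Schwarz over all pairs $(i,j)$ with $j-i\ge3$. Use (11) once for each $j$, and (9) once for each lag. The part of (10) involving $\tilde q$ is then at most $\sqrt{16K/d^4}\sqrt{9K}=12K/d^2$. By (11) again, the part involving $\xi$ is at most $4T\sqrt K/d^2$. Since $\sqrt K\le d$, this proves (10). ∎

### A.4 Proof of Lemma 3.1

Let $\eta$ be the expression on the right side of the lemma. We may assume $\eta\le1$. Fix $p$, $x^{(0)}$ and $S$, and put $f=\mathbf 1_S$. In an environment $w$, define
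$$F(w)=\sum_k\gamma_kx_k(S),\qquad H_j=\sum_{k\ge j}\gamma_kP^{k-j}f,\qquad\Delta_j(u,v)=H_{j+1}(v)-PH_{j+1}(u).$$
Then $|\Delta_j|\le1$. For a safe pair $e$, equations (5) and (6) give
$$F(w')-F(w)=yZ_e'\Delta=\sum_{r\ge0}y^{r+1}Z_eB_e^r\Delta.\tag{12}$$

**The hypotheses of Lemma A.3.** Take $q=|\Delta|$. Consider the Doob martingale of the $[0,1]$-valued variable $\sum_k\gamma_{k+\sigma}f(X_k)$. While the walk is alive, its increments are $\Delta_{i+\sigma}(X_i,X_{i+1})$. This gives (a).

From $H_{j+1}=\gamma_{j+1}f+PH_{j+2}$ we get
$$\Delta_j(v,u)+\Delta_{j+1}(u,v)=\gamma_{j+1}\big(f(u)-Pf(v)\big)+(I-P^2)H_{j+2}(v).$$
So (b) holds with $\xi_j=\gamma_{j+1}+\|(I-P^2)H_{j+2}\|_\infty$.

We bound $T$ in two ways. First, $\|(I-P^2)H_j\|_\infty\le\sum_{k\ge j}\gamma_k\delta_{k-j}$, which gives $T\le1+\sum_{r\le K}\delta_r$. Second,
$$(I-P^2)H_j=\gamma_jf+\gamma_{j+1}Pf+\sum_{k\ge j}(\gamma_{k+2}-\gamma_k)P^{k+2-j}f,$$
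which gives $T\le3+\operatorname{osc}(\gamma)$. By Lemma A.2, these two bounds imply $T\lesssim d\eta$. Thus, in every environment,
$$\sum_{e\text{ safe}}w_eZ_e|B_e|^r|\Delta|\lesssim10^{-r}\eta\qquad(r\ge1).\tag{13}$$

**Bias.** For $\vartheta\in[0,1]$, independently set each $w_e$ equal to $A_e$ with probability $\vartheta$ and to $p_e$ otherwise. These entries are independent with means $p_e$. Differentiating the product measure gives
$$\frac{\mathrm d}{\mathrm d\vartheta}\mathbb EF(w)=\sum_e\mathbb E\Gamma_e,\qquad\Gamma_e=p_eF_e(1)+(1-p_e)F_e(0)-F_e(p_e).$$
The variable $\Gamma_e$ is independent of $w_e$ and vanishes if $p_e=0$. So the derivative equals
$$\mathbb E\sum_{e:\,p_e>0}w_e\,\Gamma_e/p_e.$$
If $e$ is safe in $w$, Taylor's formula and (12) yield
$$|\Gamma_e|/p_e\le\tfrac12\max_{[0,1]}|F_e''|\le\sum_{r\ge1}r^2Z_e|B_e|^r|\Delta|.$$
If $e$ is unsafe, (7) yields $|\Gamma_e|/p_e\le8\|Z_e\|_1$. Using (8), (13) and Lemma A.1, and integrating over $\vartheta$, we conclude that
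$$|\mathbb EF(A)-F(p)|\lesssim\eta+Ke^{-d/20}\lesssim\eta.\tag{14}$$

**Variance.** Take $w=A$, a pair $e$ with $A_e=1$, and $y=-1$. By (2), $\|Z_e'\|_1\le2R$. If $e$ is safe, then (12), Cauchy–Schwarz and (6) give
$$\big(F_e(1)-F_e(0)\big)^2\le2R\,Z_e'\Delta^2\le2R\Big(Z_e\Delta^2+\sum_{r\ge1}Z_e|B_e|^r|\Delta|\Big),$$
where $\Delta^2$ is the entrywise square. By (a), $\sum_eA_eZ_e\Delta^2\le1$. If $e$ is unsafe, the squared difference is at most $4\|Z_e\|_1$, by (7) and $0\le F\le1$. Now (1), (8), (13) and Lemma A.1 give
$$\operatorname{Var}F(A)\lesssim R(1+\eta)+Ke^{-d/20}\lesssim\eta^2.$$
Together with (3) and (14), this proves Lemma 3.1, and hence the upper bound in Theorem 3.2. ∎

### A.5 Proof of the upper bound in Theorem 3.3

For HPR with any $h>0$, the identity $(k+1)\gamma_{k+1}=h\gamma_k$ gives
$$\operatorname{osc}(\gamma)\le2\sum_k(k+1)|\gamma_{k+1}-\gamma_k|=2\sum_k\gamma_k|h-k-1|\le2(\sqrt h+1).$$
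Let $K=\lceil4h+d\rceil$. By the exponential Markov inequality,
$$\sum_{k\ge K-1}\gamma_k\le e^{(e-1)h-K+1}\le e^{1-K/2}.$$
Truncating at $K$ and renormalizing therefore changes the error by $O(e^{-d/2})$, and the new weights have $\operatorname{osc}\lesssim\sqrt h+1$. Lemma 3.1 gives $\operatorname{err}(\gamma)\lesssim d^{-1/2}+\sqrt h/d$.

The PPR weights are the average of the HPR weights over an exponential variable $h$ with mean $t$. The claim for PPR follows because $\operatorname{err}$ is convex in $\gamma$ and the mean of $\sqrt h$ is at most $\sqrt t$. ∎

### A.6 Proof of parts 1) and 2) of Theorem 3.4

**Part 1).** By the triangle inequality and the monotonicity of $\varepsilon(n,d,\cdot)$, it suffices to treat the single LP $x^{(K)}$. We may assume $\varepsilon:=\varepsilon(n,d,K)\le1/10$, so that $K\le d^2/100$.

Work in the environment $A$. Maximizing (14) over $S$ gives $\|\mathbb Ex_K-\bar x^{(K)}\|_1\lesssim\varepsilon$. By (3) and $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$, it remains to show that
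$$\mathbb E\|x_K-\mathbb Ex_K\|_2^2\lesssim M\varepsilon^2/n.\tag{15}$$

In every environment, $z_j\le\max z_0\le\zeta:=2M/(nd)$. For $j<K$, define
$$U_j(u,v)=P^{K-j-1}(v,\cdot)-P^{K-j}(u,\cdot),\qquad q_j=a_j\|U_j\|_2^2/4,$$
where $a_j=d$ for $j\le K-2$ and $a_{K-1}=1$. For $r\ge1$, the entries of $P^r$ are at most $2/d$, so its rows have squared norm at most $2/d$. As the rows are nonnegative, $q_j\le1$ for all $j$, and $q_{K-1}\le1/2$.

The martingale $P^{K-\sigma-i}(X_i,\cdot)$, $0\le i\le K-\sigma-1$, shows that
$$\sum_i\langle q_{i+\sigma}\rangle_i\le\frac d4\cdot\frac2d+\frac12=1.\tag{16}$$
Since $q^2\le q$, hypothesis (a) of Lemma A.3 holds.

For $j\le K-3$ and $r=K-j-2$, we have
$$U_j(v,u)+U_{j+1}(u,v)=(P^r-P^{r+2})(v,\cdot).$$
This vector has $\ell_1$ norm at most $2\delta_r$ and $\ell_\infty$ norm at most $2/d$, so its squared $\ell_2$ norm is at most $4\delta_r/d$. Thus (b) holds with $\xi_j=2\delta_{K-j-2}$ for $j\le K-3$, and with $\xi_j=1$ for the remaining $j<K$.

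Take $y=-1$ at each edge of $A$. Equations (6) and (16), with Lemmas A.2 and A.3, give
$$\sum_{e\text{ safe}}A_eZ_e'q\lesssim1+\varepsilon\lesssim1.$$
For a safe edge, (5) and Cauchy–Schwarz with the weights $a_j$ give
$$\|x_K'-x_K\|_2^2\le8\zeta(1+K/d)\,Z_e'q.$$
For an unsafe edge, (7) gives $\|x_K'-x_K\|_2^2\le16\|Z_e\|_1^2\le32K\zeta\|Z_e\|_1$. By (1), (8) and Lemma A.1,
$$\mathbb E\|x_K-\mathbb Ex_K\|_2^2\lesssim\zeta\Big(1+\frac Kd+K^2e^{-d/20}\Big)\lesssim\frac Mn\Big(\frac1d+\frac K{d^2}\Big).$$
This proves (15).

**Part 2).** Let $M'=(M/\varepsilon)^{2/3}$. The entries of $x^{(0)}$ that exceed $M'/n$ have total mass at most $M/M'=M^{1/3}\varepsilon^{2/3}$. We may assume that this is at most $1/2$. Deleting these entries and renormalizing moves the seed by at most $2M/M'$ in $\ell_1$, and leaves all entries at most $2M'/n$. Both GPRs are $\ell_1$ contractions as functions of the seed. By part 1), the error is
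$$O\big(M/M'+\sqrt{M'}\,\varepsilon\big)=O\big(M^{1/3}\varepsilon^{2/3}\big).\qquad∎$$

## B Proofs of the Lower Bounds

In this section, $P$ is the transition matrix of the actual walk, without killing. In the first two constructions, we put $f=\mathbf 1_{Q_1}-\mathbf 1_{Q_2}$.

### B.1 Proof of Lemma 4.1

Let $N_i$ be the number of neighbors of $s$ in $Q_i$. By the central limit theorem, the event that $N_2\ge1$ and $N_1-N_2\ge\sqrt d$ has probability bounded away from zero. On this event, put
$$\eta=\frac{N_1-N_2}{N_1+N_2}\ge\frac1{2\sqrt d}.$$
Delete $N_1-N_2$ edges between $s$ and $Q_1$, and let $\tilde P$ be the new transition matrix. By symmetry, $\tilde P^kf(s)=0$ for all $k$. Hence, for $k\ge1$,
$$P^kf(s)=\sum_{j<k}\sum_ux_u^{(j)}\,\big[(P-\tilde P)\tilde P^{k-j-1}f\big](u).$$

The term $j=0$ equals $\eta$ times the average of $\tilde P^{k-1}f$ over the vertices detached from $s$. A walk in $Q_1$ leaves it with probability at most $1/d$ per step. So this term is at least $\eta(1-2k/d)$.

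For $j\ge1$, the maximum of $x_u^{(j)}/\deg(u)$ is at most its value at $j=1$, which is at most $1/((N_1+N_2)d)$. The row of $P-\tilde P$ at $s$ has $\ell_1$ norm $2\eta$. The $N_1-N_2$ other nonzero rows have norm $2/(d+1)$ and belong to vertices of degree $d+1$. Each term with $j\ge1$ is therefore at most $4\eta/d$ in absolute value.

It follows that $P^kf(s)\ge\eta(1-6k/d)$ for $k\ge1$. Since $f(s)=0$,
$$pr(Q_1)-pr(Q_2)\ge\eta\Big(1-\gamma_0-\frac6d\sum_kk\gamma_k\Big)\ge\frac\eta4.$$
In the mean field, $\overline{pr}(Q_1)=\overline{pr}(Q_2)$. So one of the two sets has expected error $\gtrsim d^{-1/2}$. ∎

### B.2 Proof of Lemma 4.2 and of part 3) of Theorem 3.4

Let $N\sim\mathrm{Bin}(d,q)$ count the matching edges that are present, and put $a=N/d$. The function $P^kf$ changes sign when the two cliques are exchanged. Let $y_k$ be its average over $Q_1$, so that $y_k=2x^{(k)}(Q_1)-1$.

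If $N=0$, then $y_k=1$. Otherwise, let $b_k$ be the common value of $P^kf$ on the matched vertices of $Q_1$. Then $y_0=b_0=1$ and
$$b_{k+1}=y_k-\frac{y_k+b_k}{d+1},\qquad y_{k+1}=y_k-a\,\frac{y_k+b_k}{d+1}.$$
By induction, $0<(1-\frac2{d+1})y_k\le b_k\le y_k$. Hence $y_{k+1}/y_k=\exp\big(-\frac{2a}d(1+O(1/d))\big)$. Uniformly in $k$, $a$ and $q$, the actual and mean-field values therefore satisfy
$$y_k=e^{-2ak/d}+O(1/d),\qquad\bar y_k=\Big(\frac{d-q}{d+q}\Big)^k=e^{-2qk/d}+O(1/d).$$
With $\psi(a)=\sum_k\gamma_ke^{-2ak/d}$, we obtain
$$pr(Q_1)-\overline{pr}(Q_1)=\tfrac12\big(\psi(a)-\psi(q)\big)+O(1/d).$$

Suppose first that $t\le d^2/48$. Choose $q=d/(48t)\le1/2$, so that $qd\ge1$. For $a\le q$,
$$\psi(a)-\psi(q)\ge(q-a)\sum_k\gamma_k\frac{2k}de^{-2qk/d}\gtrsim(q-a)\,\frac td.$$
The variable $N$ has variance at least $qd/2$ and fourth central moment $O((qd)^2)$. By Hölder's inequality,
$$\mathbb E(q-a)_+=\frac{\mathbb E|N-qd|}{2d}\gtrsim\frac{\sqrt{qd}}d\asymp\frac1{\sqrt t}.$$
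The expected error is thus at least $c\sqrt t/d-O(1/d)$ for an absolute constant $c>0$. This is $\gtrsim\sqrt t/d$, because $t\ge d/24$ and $d$ is large.

If $t>d^2/48$, choose $q=1/d$. Then $N=0$ with probability at least $0.36$, and $\psi(0)-\psi(q)\ge\frac13(1-e^{-1/48})$. This proves Lemma 4.2.

For part 3) of Theorem 3.4, take $n/(2d)$ independent copies of the two cliques with $q=1/d$. Start uniformly on the union of the copies of $Q_1$. By Chernoff's bound, with probability $1-e^{-\Omega(n/d)}$ at least a third of the copies have $N=0$. Each such copy contributes at least $(2d/n)(1-\bar y_k)$ to the $\ell_1$ error, and $\bar y_k\le e^{-2k/d^2}$. ∎

### B.3 Proof of Lemma 4.3

The construction fits, since $n\ge d^{3\ell}\ge2d^{2\ell}+d$. The seed has expected degree $d$. A vertex in an intermediate layer has expected forward degree $d$ and expected backward degree $1/d$. Thus the model belongs to $\mathcal M(n,d)$.

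Neither walk can reach $V_\ell$ before time $\ell$. A walk is there at time $\ell$ exactly when all its steps go forward. Hence
$$\bar x^{(\ell)}(V_\ell)=(1+d^{-2})^{-(\ell-1)}\ge1-\frac{\ell-1}{d^2}.$$

For $1\le i<\ell$ and $u\in V_i$, the probability $x_u^{(i)}$ depends only on the edges among $V_0,\dots,V_i$. It is therefore independent of the forward degree $D_u$ of $u$. If $x_u^{(i)}>0$, then $u$ has a backward edge, so the next step goes forward with probability at most $D_u/(D_u+1)$. By Jensen's inequality, this ratio has mean at most $d/(d+1)$. Induction on $i$ gives
$$\mathbb Ex^{(\ell)}(V_\ell)\le(1+1/d)^{-(\ell-1)}\le1-\frac{\ell-1}{2d},$$
where the last step uses $\ell\le d$. Therefore
$$\overline{pr}(V_\ell)-\mathbb E\,pr(V_\ell)\ge\gamma_\ell(\ell-1)\Big(\frac1{2d}-\frac1{d^2}\Big)\ge\frac{\gamma_\ell\,\ell}{8d}.\qquad∎$$

### B.4 Proof of the lower bounds in Theorems 3.2 and 3.3

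For Theorem 3.2, it suffices to obtain each of the three terms separately.

- Lemma 4.1, applied to $x^{(1)}$, gives $d^{-1/2}$.
- If $K\ge d/24$, then Lemma 4.2, applied to $x^{(K)}$, gives $\min\{1,\sqrt K/d\}$. Otherwise this term is dominated by the first.
- Let $\ell=\min\{K,d,\lfloor L/3\rfloor\}$. If $\ell\ge2$, then Lemma 4.3, applied to $x^{(\ell)}$, gives a constant multiple of $\min\{1,K/d,L/d\}$. Otherwise $\min\{K,L\}<6$, and this term is also dominated by the first.

For part 1) of Theorem 3.3, both PPR and HPR have $\gamma_0\le1/2$ when $t\ge1$. So Lemma 4.1 covers $t\le d/24$. As $t\to\infty$, the weight of $[t/2,2t]$ tends to $1$ for HPR and to $e^{-1/2}-e^{-2}>1/3$ for PPR. Since $d$ is large, Lemma 4.2 covers $t\ge d/24$.

Part 2) follows from Lemma 4.3 with $\ell=K$, because the IPR weights satisfy $\gamma_K\ge1-\theta$. ∎
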